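\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\opt}{opt}
\DeclareMathOperator*{\Res}{Res}

\title{Exact Large-Threshold Asymptotics for Finite Zero-Sum\\ Stopping Games with Probability Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
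We consider zero-sum first-passage games with finitely many states and actions and positive one-stage rewards, in which the players may quit at prescribed states. The payoff is the probability that the total reward is at least $\lambda$. We determine the behavior of the value as $\lambda\to\infty$, with no irreducibility or absorption condition. First, at each state the value either vanishes for large $\lambda$ or lies between two constant multiples of
\[
e^{-\gamma\lambda}\lambda^{\beta_1}(\log\lambda)^{\beta_2}(\log\log\lambda)^{\beta_3}\cdots,
\]
with fewer non-exponential factors than there are non-target states. Second, if the one-stage rewards are commensurable, the ratio of the value to this function is asymptotically periodic. Both results extend to every semialgebraic, order-preserving, homogeneous recursion on the positive cone. Third, every such function with $\gamma>0$ and real exponents is the order of some finite game, whereas turn-based games produce only the orders $\lambda^ke^{-\gamma\lambda}$ with $k$ a nonnegative integer. Finally, two small examples exhibit a fractional power and a double logarithm.
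\end{abstract}

\section{Introduction}

Under the probability criterion, one player maximizes the chance that the total reward reaches a threshold $\lambda$, and the other minimizes it. In insurance and reliability, the thresholds of most interest are large ones, which are reached only rarely. Without control, the classical description of this regime is the Cram\'er--Lundberg estimate $Ce^{-\gamma\lambda}$ of renewal theory \citep{Feller1971}. For a reducible finite Markov chain, an integer power of $\lambda$ may appear as an extra factor.

For zero-sum games, \citet{HGP2017} derived the Shapley equation of the first-passage probability criterion. \citet{WGGZ2026} added the option to quit, proved a comparison theorem, and approximated games with countably many states by finite ones. Their algorithm enumerates the reachable thresholds below $\lambda$, and its error bounds are additive. It therefore gives no information on the size of the value once the value is below the prescribed accuracy. Finding the Cram\'er--Lundberg estimate for finite games is our first motivation.

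A second motivation comes from nonlinear Perron--Frobenius theory. When all one-stage rewards are equal, the Shapley equation for large $\lambda$ is the iteration of an order-preserving homogeneous map, as in risk-sensitive games. If this map has a positive eigenvector, its iterates have purely exponential order. Eigenvectors are obtained under connectivity or ergodicity conditions \citep{GG2004,BR2017,CGGZ2025}. Without such conditions, exponential-times-polynomial orders are known for a single controller \citep{Zijm1984,Bondarenko2009}. For maps definable in an o-minimal structure containing the exponential, which covers simultaneous moves, \citet{BGV2015} proved that the exponential growth rate exists. This determines the iterates up to a factor $e^{o(\lambda)}$. We know of no published result that identifies this factor for general finite games.

In this paper we identify it. Throughout, the state and action sets are finite and the one-stage rewards are positive. The results are the following.

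First, at each state the value either vanishes eventually or, up to constant factors, equals an exponential times real powers of finitely many of the functions $\lambda,\log\lambda,\log\log\lambda,\dots$ (Theorem~\ref{thm:order}). No condition is imposed on the transition law. When the exponential rate is positive, this determines the extreme quantiles of the game up to a bounded error (Corollary~\ref{cor:quantile}).

Second, when the one-stage rewards are commensurable, for instance rational, we obtain an asymptotic equivalence with a periodic coefficient (Theorem~\ref{thm:conv}). The same proof gives the leading term of every orbit of every semialgebraic, order-preserving, homogeneous self-map of $(0,\infty)^N$, whether or not it has a positive eigenvector (Corollary~\ref{cor:PF}).

Third, all these orders are needed. Every such function with a positive exponential rate occurs, even in games that end with probability at least $1/2$ at each stage. Logarithms, negative powers and fractional powers are caused by simultaneous moves: they never occur in turn-based games (Theorem~\ref{thm:attain}).

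Finally, we give a two-state game whose polynomial exponent varies continuously with the transition probabilities, and a five-state game whose value has order $3^{-\lambda}\log\log\lambda$.

The plan of improving an approximate solution term by term goes back to \citet{BK1976}, who expanded the expected total payoff of an $n$-stage game up to $O(\log n)$. The use of o-minimality to obtain limits of discounted equations follows \citet{BGV2015}. The main new step shows that the exponent vectors of $\lambda,\log\lambda,\dots$ are linearly independent until one of them vanishes, at which point the remaining error in the logarithm of the value is bounded.

Section~2 introduces the model. Section~3 contains a comparison theorem and the facts on definability that we use. Section~4 determines the order of the value, and Section~5 proves convergence of the normalized value. Section~6 describes the attainable orders, and Section~7 gives the examples.

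\section{Game Model}

We write $|\cdot|$ for the maximum norm, $\one$ for the vector of ones, and $\val$ for the value of a matrix game. Exponentials and logarithms of vectors are taken coordinatewise. The relation $\varphi\asymp\psi$ means that $\varphi/\psi$ lies between two positive constants for all large $\lambda$. For large $\lambda$, let
\[
L_0:=e^\lambda,\qquad L_{k+1}:=\log L_k,\qquad y_0:=1,\qquad y_k:=\frac1{L_1\cdots L_k}.
\]
Thus $L_1=\lambda$ and $L_2=\log\lambda$. For each $k\ge0$,
\begin{equation}\label{eq:scale}
(\log L_k)'=L_{k+1}'=y_k,\qquad y_k'=O(\lambda^{-2}),\qquad \lambda^{-2}=o(y_k),\qquad y_{k+1}=o(y_k).
\end{equation}
A \emph{monomial} is a finite product $\prod_kL_k^{\sigma_k}$ with real exponents. Of two distinct monomials, one is negligible with respect to the other.

A game is a tuple
\[
\mathcal G:=\{S,D,(A(i),B(i))_{i\in S},p,r,g^1,g^2\}.
\]
The state space $S$ and the action sets $A(i),B(i)$ are finite and nonempty, $D\subset S$ is the target set, and $p(j|i,a,b)$ is the transition law. The one-stage reward satisfies $r(i,a,b)>0$ for $i\in D^c:=S\setminus D$. The terminal rewards are $g^1:D^c\to[0,\infty)$ and $g^2:D^c\to[0,\infty]$.

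At a state $i\in D^c$, each player first decides whether to quit. If player~1 quits, the play ends and he receives $g^1(i)$. If only player~2 quits, it ends and player~1 receives $g^2(i)$. Otherwise the players choose $a$ and $b$ simultaneously, player~1 receives $r(i,a,b)$, and the next state is drawn from $p(\cdot|i,a,b)$. The play also ends on entering $D$. A strategy consists of a history-dependent randomized policy and a stopping time. Let $X\in[0,\infty]$ be the total amount received by player~1. Given the initial state $i$ and the threshold $\lambda$, player~1 maximizes $\mathbb P(X\ge\lambda)$ and player~2 minimizes it.

\begin{remark}
This is the finite-state model of \citet{WGGZ2026} with two changes: no absorption condition is assumed, and $g^2(i)=\infty$ is allowed, meaning that player~2 cannot usefully quit at $i$. The second change is what makes large thresholds interesting. If $g^2(i)<\infty$, then player~2 wins at $i$ by quitting as soon as $\lambda>g^1(i)\vee g^2(i)$. The choice $g^1\equiv0$, $g^2\equiv\infty$ gives the first-passage game without stopping.
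\end{remark}

\begin{proposition}\label{prop:shapley}
\begin{itemize}
\item[(a)] The game has a value $u(i,\lambda)$, which is nonincreasing in $\lambda$. It equals $1$ for $\lambda\le0$, and $0$ for $i\in D$, $\lambda>0$. For $i\in D^c$ and $\lambda>0$,
\begin{equation}\label{eq:shapley}
u(i,\lambda)=1_{\{g^1(i)\ge\lambda\}}\vee\Big(1_{\{g^2(i)\ge\lambda\}}\wedge\val\Big[\sum_{j\in S}p(j|i,a,b)\,u(j,\lambda-r(i,a,b))\Big]_{a,b}\Big).
\end{equation}
\item[(b)] Let $S_+:=\{i: u(i,\lambda)>0\text{ for all }\lambda\}\subset D^c$. For all large $\lambda$ and all $i\in S_+$,
\begin{equation}\label{eq:reduced}
u(i,\lambda)=\val\Big[\sum_{j\in S_+}p(j|i,a,b)\,u(j,\lambda-r(i,a,b))\Big]_{a,b}.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) A play that lasts $\lceil\lambda/\min r\rceil$ stages has reached the threshold, so backward induction applies. The quitting decision is a $2\times2$ game with a constant row, which has a saddle point in pure strategies. This gives \eqref{eq:shapley}, the equation of \citet{WGGZ2026}. Monotonicity holds because the events $\{X\ge\lambda\}$ decrease.

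(b) The values outside $S_+$ vanish for large $\lambda$. Moreover, $g^1$ is finite, and $g^2=\infty$ on $S_+$.
\end{proof}

From now on we assume that $N:=|S_+|\ge1$, since otherwise there is nothing to prove.

\section{Comparison Theorem and Definability}

Let $0<r_1<\dots<r_J$. We study the equation
\begin{equation}\label{eq:main}
x(\lambda)=F\big(x(\lambda-r_1),\dots,x(\lambda-r_J)\big),\qquad\lambda\ge\lambda_0,
\end{equation}
under the following assumption, which is in force in Sections 3--5.

\begin{assumption}\label{ass:F}
The map $F:((0,\infty)^N)^J\to(0,\infty)^N$ is semialgebraic, nondecreasing in each coordinate, and positively homogeneous of degree one.
\end{assumption}

A \emph{solution} is a function $x:[\lambda_0-r_J,\infty)\to(0,\infty)^N$, for some $\lambda_0$, that satisfies \eqref{eq:main} and whose logarithm is bounded on bounded sets. Solutions exist: one extends constant initial data in steps of length $r_1$.

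Equation \eqref{eq:reduced} has this form, with $r_1,\dots,r_J$ the distinct one-stage rewards. Indeed, $\val$ is monotone and homogeneous, and it is semialgebraic by the Tarski--Seidenberg theorem. A nonnegative matrix has positive value exactly when it has no zero column. Since $u>0$ on $S_+$, the map $F$ is therefore positive on all positive arguments. Thus $(u(i,\cdot))_{i\in S_+}$ is a solution.

Put $\Phi:=\log\circ F\circ\exp$. This map is monotone and commutes with the addition of constants, so it is nonexpansive for $|\cdot|$. The \emph{defect} of an $\R^N$-valued function $z$ is
\[
\Delta z(\lambda):=\big|z(\lambda)-\Phi\big(z(\lambda-r_1),\dots,z(\lambda-r_J)\big)\big|.
\]

\begin{theorem}[Comparison Theorem]\label{thm:comp}
Let $z,\tilde z:[\lambda_0-r_J,\infty)\to\R^N$ satisfy $|z-\tilde z|\le C$ on $[\lambda_0-r_J,\lambda_0)$. Let $\eta\ge0$ be nonincreasing on $[\lambda_0-r_J,\infty)$, and suppose that $\Delta z+\Delta\tilde z\le\eta$ on $[\lambda_0,\infty)$. Then
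\[
|z(\lambda)-\tilde z(\lambda)|\le C+\frac1{r_1}\int_{\lambda_0-r_J}^{\lambda}\eta(s)\,ds\qquad\text{for all }\lambda\ge\lambda_0-r_J .
\]
\end{theorem}

\begin{proof}
Denote the right-hand side by $B(\lambda)$. It is nondecreasing, and the bound holds below $\lambda_0$. If it holds below $\lambda_0+mr_1$, then for $\lambda_0\le\lambda<\lambda_0+(m+1)r_1$ nonexpansiveness gives
$|z(\lambda)-\tilde z(\lambda)|\le B(\lambda-r_1)+\eta(\lambda)\le B(\lambda)$.
\end{proof}

We shall construct functions with integrable defect by using two o-minimal structures. A set or function is called \emph{definable} if it is first-order definable, with real parameters, in the real field with the restricted analytic functions and $\exp$. It is called \emph{power-definable} if the same holds with $\exp$ replaced by the power functions $t\mapsto t^\sigma$ on $(0,\infty)$, $\sigma\in\R$. Semialgebraic maps are power-definable, as are the restrictions of $\exp$ and $\log$ to compact intervals. Power-definable sets are definable. We use the following known facts; see also \citet{DM1996}.

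\begin{itemize}
\item[(D1)] \citep{DMM1994} A definable subset of $\R$ is a finite union of points and intervals. A definable real function on a half-line is eventually $C^1$ and monotone.
\item[(D2)] \citep{Miller1994} Let $\varphi:Y\times(1,\infty)\to(0,\infty)$ be power-definable. There is a finite set $\Sigma\subset\R$ such that, for each $a\in Y$, the ratio $\varphi(a,t)/t^\sigma$ has a finite positive limit as $t\to\infty$ for some $\sigma\in\Sigma$.
\end{itemize}

By (D1), a bounded definable curve converges and has finite variation on some half-line. A point can be chosen definably from a definable family of nonempty compact sets, by taking the lexicographic minimum.

For $k\ge0$ and $q\ge2$, define the \emph{horn}
\[
W_q^k:=\{(t_0,\dots,t_k)\in\R^{k+1}: t_k\ge q,\ \ t_{j-1}\ge t_j^{\,q}\text{ for }1\le j\le k\}.
\]
The horns decrease with $q$, and each contains $(L_0,\dots,L_k)$ for all large $\lambda$. The next lemma is a standard type of consequence of (D2). It allows us to treat the iterated logarithms as independent variables.

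\begin{lemma}\label{lem:horn}
\begin{itemize}
\item[(a)] A power-definable subset of $\R^{k+1}$ that meets every horn contains a horn.
\item[(b)] Let $\varphi:Y\times(1,\infty)^{k+1}\to(0,\infty)$ be power-definable. There is a finite set $\Sigma\subset\R^{k+1}$ such that, for each $a\in Y$ and some $\sigma\in\Sigma$, the ratio $\varphi(a,t)/\prod_jt_j^{\sigma_j}$ lies between two positive constants on some horn.
\end{itemize}
\end{lemma}

\begin{proof}
Since the horns are nested, (a) implies that a power-definable function with finitely many values is constant on a horn. We use induction on $k$. The case $k=0$ follows from (D1) and (D2). Let $k\ge1$ and write $t=(t_0,t')$.

(a) By (D1), for each $t'$ there is a least $T(t')\ge1$ such that the fiber of the set over $t'$ either contains $(T(t'),\infty)$ or is disjoint from it. By the induction hypothesis, for large $q$ the same alternative holds throughout $W^{k-1}_q$, and $T(t')<t_1^q$ there. Hence $W^k_q$ is contained in the set or disjoint from it. The second case is excluded.

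(b) By (D2), $\varphi(a,t)/t_0^{\sigma_0}\to c(a,t')\in(0,\infty)$ as $t_0\to\infty$, where $\sigma_0=\sigma_0(a,t')$ takes finitely many values. Both $\sigma_0$ and $c$ are power-definable. For fixed $a$, the exponent $\sigma_0$ is constant on a horn. The set where $c/2\le\varphi/t_0^{\sigma_0}\le2c$ meets every horn, so it contains one by (a). Now apply the induction hypothesis to $c$.
\end{proof}

\section{The Order of the Value}

\begin{theorem}\label{thm:order}
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:F}, there are $\chi_0,\dots,\chi_{N-1}\in\R^N$ such that every solution of \eqref{eq:main} satisfies
\[
\log x(\lambda)=\sum_{k=0}^{N-1}\chi_k\log L_k(\lambda)+O(1)\qquad\text{as }\lambda\to\infty.
\]
\item[(b)] For every game $\mathcal G$ as in Section~2 and every $i\in S_+$, there are $\gamma_i\ge0$ and $\beta_{i,1},\dots,\beta_{i,N-1}\in\R$ such that
\[
u(i,\lambda)\asymp M_i(\lambda):=e^{-\gamma_i\lambda}\prod_{k=1}^{N-1}L_k(\lambda)^{\beta_{i,k}}.
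\]
\end{itemize}
\end{theorem}

We construct the vectors $\chi_k$ one at a time. For $z,\theta\in\R^N$, let
\[
H(z,\theta):=\Phi(z-r_1\theta,\dots,z-r_J\theta)-z .
\]
This is the signed error in \eqref{eq:main}, in logarithmic coordinates, of an affine function with value $z$ and slope $\theta$. We have
\begin{equation}\label{eq:H}
H(z+b\one,\theta)=H(z,\theta)\quad(b\in\R),\qquad |H(z,\theta)-H(z,\tilde\theta)|\le r_J|\theta-\tilde\theta| .
\end{equation}
With a list $(\chi_0,\dots,\chi_k)$ we associate $f:=\sum_{j\le k}\chi_j\log L_j$, so that $f'=\sum_{j\le k}\chi_jy_j$ and $f''=O(\lambda^{-2})$. If $z=f+\xi$ with $\xi$ of class $C^1$, then Taylor's formula and nonexpansiveness give
\begin{equation}\label{eq:defect}
\Delta z(\lambda)\le|H(z(\lambda),f'(\lambda))|+\int_{\lambda-r_J}^\lambda|\xi'(s)|\,ds+O(\lambda^{-2}).
\end{equation}

\begin{definition}
A list $(\chi_0,\dots,\chi_k)$ is \emph{admissible} if some function $z(\lambda)$ satisfies
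\[
z-f=o(\log L_k)\qquad\text{and}\qquad H(z,f')=o(y_k).
\]
\end{definition}

Such a function can always be taken definable: for each $\lambda$, choose a minimizer of $\max\{|z-f|/\log L_k,\ |H(z,f')|/y_k\}$.

\begin{lemma}\label{lem:unique}
If $(\chi_0,\dots,\chi_k)$ is admissible, then $\log x=f+o(\log L_k)$ for every solution $x$. Consequently, there is at most one admissible list of each length.
\end{lemma}

\begin{proof}
Take $z$ definable and put $\xi=z-f$. By (D1), each coordinate of $\xi'/y_k$ has a limit in $[-\infty,\infty]$. By l'H\^opital's rule, this is the limit of the same coordinate of $\xi/\log L_k$, which is $0$. Thus $\Delta z=o(y_k)$ by \eqref{eq:defect}. For each $\varepsilon>0$, apply Theorem~\ref{thm:comp} with $\eta=\varepsilon y_k$ and $\lambda_0$ large. It gives $|\log x-z|\le C_\varepsilon+(\varepsilon/r_1)\log L_k$.
\end{proof}

The next lemma turns the two $o(\cdot)$ estimates into quantitative bounds, valid on a whole horn. For $t\in(1,\infty)^{k+2}$, put
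\[
\hat y_j(t):=\frac1{t_1\cdots t_j},\qquad \hat f(t):=\sum_{j\le k}\chi_j\log t_j,\qquad\hat\theta(t):=\sum_{j\le k}\chi_j\hat y_j(t),
\]
with $\hat y_0:=1$. At $t=(L_0,\dots,L_{k+1})$ these are $y_j$, $f$ and $f'$.

\begin{lemma}\label{lem:improve}
Let $(\chi_0,\dots,\chi_k)$ be admissible. There is $q\ge2$ such that, for each $t\in W^{k+1}_q$, some $z\in\R^N$ satisfies
\[
|z-\hat f(t)|\le q\log t_{k+1}\qquad\text{and}\qquad|H(z,\hat\theta(t))|\le\hat y_{k+1}(t).
\]
\end{lemma}

\begin{proof}
Define
\[
K(t):=\min\big\{e^{|z-\hat f(t)|}:\ z\in\R^N,\ |H(z,\hat\theta(t))|\le\hat y_{k+1}(t)\big\}\in[1,\infty],
\]
with $\min\emptyset=\infty$. The set $\{K<\infty\}$, and $K$ on this set, are power-definable. To see this, use $e^z$ as the variable. The coordinates of $e^{\hat f(t)}$ are products of powers of the $t_j$, the map $F$ is semialgebraic, and the remaining exponentials are applied only to the bounded quantities $r_l\hat\theta(t)$ and $\hat y_{k+1}(t)$.

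Fix $s>1$. Since $\hat y_{k+1}(L_0,\dots,L_k,s)=y_k/s$, admissibility gives
\begin{equation}\label{eq:K}
\log K(L_0,\dots,L_k,s)=o(\log L_k)\qquad\text{as }\lambda\to\infty.
\end{equation}
If $s\ge q$, the point $(L_0,\dots,L_k,s)$ eventually lies in $W_q^{k+1}$. Hence $\{K<\infty\}$ meets every horn. By Lemma~\ref{lem:horn}, on some horn $K$ is finite and lies between constant multiples of a product $\prod_{j\le k+1}t_j^{\sigma_j}$. Taking $s$ large and fixed in \eqref{eq:K} forces $\sigma_0=\dots=\sigma_k=0$. Therefore $K(t)\le t_{k+1}^{\,q}$ on $W^{k+1}_q$ for large $q$.
\end{proof}

\begin{lemma}\label{lem:extend}
There is an infinite sequence $\chi_0,\chi_1,\dots$ all of whose initial segments are admissible.
\end{lemma}

\begin{proof}
Suppose that $(\chi_0,\dots,\chi_k)$ has been constructed, where $k=-1$ means the empty list and $f=0$. There is a function $\xi_0(\lambda)$ with
\[
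\xi_0=O(\log L_{k+1}),\qquad H(f+\xi_0,f')=O(y_{k+1}).
\]
For $k=-1$, take $\xi_0=0$. For $k\ge0$, apply Lemma~\ref{lem:improve} at $t=(L_0,\dots,L_{k+1})$.

Let $\delta:=y_{k+1}/\log L_{k+1}$. For each large $\lambda$, the map
\[
\xi\longmapsto\xi+H(f+\xi,f'+\delta\xi)=\Phi\big((f-r_lf'+(1-r_l\delta)\xi)_{l\le J}\big)-f
\]
is a contraction of $\R^N$ with factor $1-r_1\delta$. By \eqref{eq:H}, it moves $\xi_0$ by $O(y_{k+1})$. Its fixed point $\xi(\lambda)$ therefore satisfies
\[
|\xi-\xi_0|=O(y_{k+1}/\delta)=O(\log L_{k+1}).
\]
The fixed point is definable, so $\xi/\log L_{k+1}$ has a finite limit $\chi_{k+1}$. Then $\delta\xi=\chi_{k+1}y_{k+1}+o(y_{k+1})$. Since $H(f+\xi,f'+\delta\xi)=0$, relation \eqref{eq:H} shows that $(\chi_0,\dots,\chi_{k+1})$ is admissible, with $z=f+\xi$.
\end{proof}

It remains to show that the construction stops. The idea is that a linear relation among the $\chi_j$ lets us move inside the horn and produce a second admissible list.

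\begin{proof}[Proof of Theorem~\ref{thm:order}]
(a) Let $k\ge1$ be the least index with $\chi_k\in\operatorname{span}(\one,\chi_1,\dots,\chi_{k-1})$. The vectors $\one,\chi_1,\dots,\chi_{k-1}$ are linearly independent, so $k\le N$. Choose real numbers $b,c_1,\dots,c_{k-1}$ such that
\begin{equation}\label{eq:relation}
v:=2\chi_k+b\one=\sum_{j=1}^{k-1}c_j\chi_j .
\end{equation}
Let $q$ be given by Lemma~\ref{lem:improve} for $(\chi_0,\dots,\chi_k)$. For large $\lambda$, define $t=t(\lambda)\in\R^{k+2}$ by
\[
t_0=L_0,\qquad \hat y_j(t)=y_j+c_jy_k\quad(1\le j<k),\qquad t_k=L_k^2,\qquad t_{k+1}=q .
\]
By \eqref{eq:scale}, $t_j/L_j\to1$ for $j<k$. Hence $t\in W^{k+1}_q$ for large $\lambda$, and $\hat y_k(t)\sim y_{k-1}/L_k^2=o(y_k)$. Lemma~\ref{lem:improve} provides $z(\lambda)$ with
\begin{equation}\label{eq:moved}
z=\sum_{j=0}^{k-1}\chi_j\log L_j+2\chi_k\log L_k+O(1),\qquad
\Big|H\Big(z,\ \sum_{j=0}^{k-1}\chi_jy_j+vy_k+\chi_k\hat y_k(t)\Big)\Big|\le\hat y_k(t).
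\end{equation}
In view of \eqref{eq:H}, the function $z+b(\log L_k)\one$ shows that $(\chi_0,\dots,\chi_{k-1},v)$ is admissible. By Lemma~\ref{lem:unique}, $v=\chi_k$. Now \eqref{eq:relation} reads $\chi_k=-b\one=\sum_jc_j\chi_j$. Linear independence gives $b=0$, all $c_j=0$, and $\chi_k=0$.

With $f=\sum_{j<k}\chi_j\log L_j$, the estimates \eqref{eq:moved} become
\[
|z-f|\le C,\qquad |H(z,f')|\le y_{k-1}/L_k^2=-(1/L_k)'
\]
for some constant $C$. Choose a definable $z$ satisfying these two inequalities. Then $\xi=z-f$ is bounded and definable, so $|\xi'|$ is integrable at infinity. By \eqref{eq:defect}, so is $\Delta z$. Being definable, nonnegative and integrable, $\Delta z$ is eventually nonincreasing. Theorem~\ref{thm:comp} with $\eta=\Delta z$ gives $\log x=z+O(1)=f+O(1)$. This proves (a), with the vectors of index $k,\dots,N-1$ taken to be zero.

(b) Apply (a) to \eqref{eq:reduced}. We have $\gamma_i\ge0$ because $u\le1$.
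\end{proof}

The number $Q_i(\alpha):=\sup\{\lambda:u(i,\lambda)\ge\alpha\}$ is the supremum of the totals that player~1 can secure with probability $\alpha$.

\begin{corollary}\label{cor:quantile}
Let $i\in S_+$ and $\gamma_i>0$. With $\ell:=\log(1/\alpha)$, as $\alpha\downarrow0$,
\[
\gamma_iQ_i(\alpha)=\ell+\sum_{k=1}^{N-1}\beta_{i,k}L_{k+1}(\ell)+O(1).
\]
\end{corollary}

\begin{proof}
Write $Q=Q_i(\alpha)$, which is finite and tends to infinity. From $u(i,Q-1)\ge\alpha>u(i,Q+1)$ we get $\ell=\gamma_iQ-\sum_k\beta_{i,k}L_{k+1}(Q)+O(1)$. Hence $Q\sim\ell/\gamma_i$, and $L_{k+1}(Q)=L_{k+1}(\ell)+O(1)$ for $k\ge1$.
\end{proof}

\begin{remark}
(a) Under the Lyapunov condition of \citet{WGGZ2026}, the first-passage time has a geometric tail uniformly in the policies, so all $\gamma_i$ are positive.

(b) That condition cannot replace the finiteness of $S$. Let a chain with unit rewards move from $m$ to $m+1$ with probability $s_m\in(0,1/2]$, and to $D$ otherwise. Then $u(0,m+1)=s_0\cdots s_{m-1}$, which need not even have an exponential rate.
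\end{remark}

\section{Convergence of the Normalized Value}

Theorem~\ref{thm:order} bounds the ratio $u(i,\lambda)/M_i(\lambda)$. This ratio need not converge: with integer rewards, $u(i,\cdot)$ is a step function. For commensurable rewards, periodicity is the only obstruction.

\begin{theorem}\label{thm:conv}
\begin{itemize}
\item[(a)] Let Assumption~\ref{ass:F} hold, and let $r_1,\dots,r_J$ be integer multiples of $h>0$. Let $f=\sum_{k<N}\chi_k\log L_k$ be as in Theorem~\ref{thm:order}. There is an integer $\kappa\ge1$, depending only on $Nr_J/h$, such that for every solution $x$ and every $\lambda$, the sequence $(\log x-f)(\lambda+m\kappa h)$ converges as $m\to\infty$.
\item[(b)] If the one-stage rewards of $\mathcal G$ are commensurable, then for each $i\in S_+$ there is a periodic function $C_i$, lying between two positive constants, such that
\[
u(i,\lambda)=\big(C_i(\lambda)+o(1)\big)\,e^{-\gamma_i\lambda}\prod_{k=1}^{N-1}L_k(\lambda)^{\beta_{i,k}}\qquad\text{as }\lambda\to\infty .
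\]
\end{itemize}
\end{theorem}

We use the following theorem on the maximum norm; see \citet{Nussbaum1990}, \citet{Sine1990} and \citet[Chapter~4]{LN2012}.
\begin{itemize}
\item[(P)] For each $d$ there is an integer $\kappa\ge1$ with this property. If $Y\subset\R^d$ is compact and $G:Y\to Y$ is nonexpansive for $|\cdot|$, then for each $a\in Y$ the sequence $G^{\kappa m}(a)$ converges to a fixed point of $G^\kappa$.
\end{itemize}
This result does not apply directly to the normalized equation, which depends on $\lambda$ through terms that are in general not summable. We shall apply it on each of finitely many time scales.

Put $d:=Nr_J/h$ and take $\kappa$ from (P). For an $\R^N$-valued function $z$, let
\[
\bar z(\lambda):=\big(z(\lambda),z(\lambda-h),\dots,z(\lambda-r_J+h)\big)\in\R^d.
\]
For $z=\log x$, equation \eqref{eq:main} becomes $\bar z(\lambda+h)=\bar\Phi(\bar z(\lambda))$, where $\bar\Phi$ is nonexpansive and $\exp\circ\bar\Phi\circ\log$ is semialgebraic. Define the nonexpansive maps
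\[
\Psi_\lambda(w):=\bar\Phi^\kappa\big(w+\bar f(\lambda)\big)-\bar f(\lambda+\kappa h).
\]
Fix a large $\lambda_0$, and put $\lambda_m:=\lambda_0+m\kappa h$ and $w_m:=(\bar z-\bar f)(\lambda_m)$. Then $w_{m+1}=\Psi_{\lambda_m}(w_m)$, and $(w_m)$ is bounded by Theorem~\ref{thm:order}. Let $\Omega$ be its set of accumulation points. We must show that $\Omega$ is a single point.

The speed of the dynamics near a point $a\in\R^d$ is measured by
\[
E(\lambda;a,\varepsilon):=\lambda^{-2}+\min_{|w-a|\le\varepsilon}\big(|\Psi_\lambda(w)-w|\wedge1\big).
\]

\begin{lemma}\label{lem:speeds}
There is a finite set $\mathcal M$ of monomials such that, for each $a\in\R^d$, some $\delta_a\in\mathcal M$ satisfies $E(\cdot;a,\varepsilon)\asymp\delta_a$ for every sufficiently small $\varepsilon>0$.
\end{lemma}

\begin{proof}
In the definition of $\Psi_\lambda$, replace each $f(\lambda+jh)$ by $f(\lambda)+jhf'(\lambda)$. This changes $\Psi_\lambda$ by $O(\lambda^{-2})$ uniformly in $w$, so it does not change the order of $E$. As in the proof of Lemma~\ref{lem:improve}, the modified $E$ is a power-definable function of $(e^a,e^\varepsilon,t)$, evaluated at $t=(L_0,\dots,L_N)$. Because of the truncation at $1$, only a restricted logarithm is involved. By Lemma~\ref{lem:horn}(b), each $E(\cdot;a,\varepsilon)$ has the order of a monomial from a fixed finite set. Since $E$ is monotone in $\varepsilon$, this monomial is the same for all small $\varepsilon$.
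\end{proof}

\begin{lemma}\label{lem:descent}
Let $a\in\Omega$. If $\delta_a\to0$ and $\delta_a$ is not integrable at infinity, then $\delta_b=o(\delta_a)$ for some $b\in\Omega$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_a$ and $d_m=\delta(\lambda_m)$, so that $d_m\to0$ and $\sum_md_m=\infty$. Call a bounded definable curve $c(\lambda)$ \emph{slow, with constant $C$,} if $|\Psi_\lambda(c(\lambda))-c(\lambda)|\le C\delta(\lambda)$ for large $\lambda$. Let $Z$ be the closure of the set of limits of slow curves, and let $\Omega':=\Omega\cap Z$. Definable minimizers in $E(\cdot;a,\varepsilon)$ are slow for small $\varepsilon$, so $a\in\Omega'$. We show that, when time is measured by $\sum d_m$, the sequence $(w_m)$ induces a nonexpansive semigroup on $\Omega'$. A rest point of this semigroup will be the required $b$.

\emph{Step 1: resolvents.} Fix $s>0$. For $c\in\R^d$, let $R_\lambda(c)$ be the unique solution $w$ of
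\[
\Psi_\lambda(w)-w=\frac{\delta(\lambda)}s\,(w-c).
\]
It is the fixed point of the contraction $w\mapsto(s\Psi_\lambda(w)+\delta c)/(s+\delta)$. It follows that $R_\lambda$ is nonexpansive and $|R_\lambda(c)-c|\le s|\Psi_\lambda(c)-c|/\delta(\lambda)$. Since a slow curve exists, $R_\lambda$ maps bounded curves to bounded curves.

Given a bounded definable curve $c_0$, put $c_k(\lambda):=R_\lambda(c_{k-1}(\lambda))$. The curves $c_k$ with $k\ge1$ are slow. Let $e_{m,k}:=|w_m-c_k(\lambda_m)|$ and $\eta_m:=d_m/s$. With the curves evaluated at $\lambda_m$, we have
\[
(1+\eta_m)(w_{m+1}-c_k)=\big(\Psi_{\lambda_m}(w_m)-\Psi_{\lambda_m}(c_k)\big)+\eta_m(w_{m+1}-c_{k-1}).
\]
Each $c_k$ has finite variation near infinity. So, for fixed $K$, there is a summable sequence $\sigma_m\ge\max_{k\le K}|c_k(\lambda_{m+1})-c_k(\lambda_m)|$ such that, for large $m$,
\begin{equation}\label{eq:rec}
(1+\eta_m)e_{m+1,k}\le e_{m,k}+\eta_me_{m+1,k-1}+\sigma_m\qquad(1\le k\le K).
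\end{equation}

\emph{Step 2: an estimate of \citet{Kobayashi1975}.} Suppose that $c_0$ is slow with constant $C$. Fix a large $n$. For $m\ge n$, put
\[
\tau_{n,m}:=\sum_{n\le l<m}d_l,\qquad V_{m,k}:=(\tau_{n,m}-ks)^2+ks^2+\sum_{n\le l<m}d_l^2 .
\]
We claim that
\begin{equation}\label{eq:kob}
e_{m,k}\le e_{n,0}+C\sqrt{V_{m,k}}+\sum_{n\le l<m}\sigma_l\qquad(0\le k\le K).
\end{equation}
For $m=n$, this follows from $|c_k-c_0|\le Cks$. For $k=0$, it follows from $e_{m+1,0}\le e_{m,0}+Cd_m+\sigma_m$. The other cases follow by induction from \eqref{eq:rec}, the concavity of the square root, and the identity
\[
(1+\eta_m)V_{m+1,k}=V_{m,k}+\eta_mV_{m+1,k-1}.
\]

\emph{Step 3: the semigroup.} Let $b\in\Omega'$ and $\tau\ge0$. Call $b'$ a \emph{$\tau$-successor} of $b$ if there are indices $m_j\ge n_j\to\infty$ with $w_{n_j}\to b$, $\tau_{n_j,m_j}\to\tau$ and $w_{m_j}\to b'$. Successors exist because $(w_m)$ is bounded, $d_m\to0$ and $\sum d_m=\infty$. Pass to the limit in \eqref{eq:kob}, first with $k=0$ and then, when $\tau>0$, with $k\ge1$ and $s=\tau/k$. This gives
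\begin{equation}\label{eq:succ}
|b'-c_0(\infty)|\le|b-c_0(\infty)|+C\tau,\qquad |b'-c_k(\infty)|\le|b-c_0(\infty)|+\frac{C\tau}{\sqrt k}.
\end{equation}
We may choose $c_0(\infty)$ arbitrarily close to $b$, and then $k$ arbitrarily large. Hence the successor is unique and lies in $\Omega'$. Denote it by $T_\tau b$.

For two slow curves, $|c_k(\infty)-\tilde c_k(\infty)|\le|c_0(\infty)-\tilde c_0(\infty)|$, so \eqref{eq:succ} shows that $T_\tau$ is nonexpansive. The first inequality in \eqref{eq:succ} shows that $T_0b=b$ and $T_\tau b\to b$ as $\tau\downarrow0$. Uniqueness of successors gives $T_{\tau+\tau'}=T_{\tau'}T_\tau$. In particular, $\tau\mapsto T_\tau b$ is continuous.

By (P), applied to $T_{\tau/\kappa}$ on the compact set $\Omega'$, each $T_\tau$ has a fixed point. The fixed point sets of the maps $T_{2^{-j}}$ are thus nonempty, compact and decreasing in $j$. Let $b$ lie in their intersection. By continuity, $T_\tau b=b$ for all $\tau\ge0$.

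\emph{Step 4: the speed at $b$.} Choose $m_j\ge n_j\to\infty$ with $w_{n_j}\to b$ and $\tau_{n_j,m_j}\to1$. Every successor of $b$ equals $b$, so
\[
\max_{n_j\le m\le m_j}|w_m-b|\to0.
\]
Use \eqref{eq:rec} with $s=1$, $k=1$ and the constant curve $c_0\equiv b$, and sum over $n_j\le m<m_j$:
\[
\sum_md_m(e_{m+1,1}-e_{m+1,0})\le e_{n_j,1}-e_{m_j,1}+\sum_m\sigma_m .
\]
As $j\to\infty$, the left side tends to $|b-c_1(\infty)|$ and the right side tends to $0$. Hence $c_1(\lambda)\to b$, and $\Psi_\lambda(c_1)-c_1=\delta\,(c_1-b)=o(\delta)$. Also $\lambda^{-2}=o(\delta)$, since $\delta$ is a nonintegrable monomial. Thus $E(\cdot;b,\varepsilon)=o(\delta)$ for every $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(a) Consider the one-step maps $G_\lambda(w):=\bar\Phi(w+\bar f(\lambda))-\bar f(\lambda+h)$. They are nonexpansive and send $(\bar z-\bar f)(\lambda)$ to $(\bar z-\bar f)(\lambda+h)$. For each $w$, the curve $\lambda\mapsto G_\lambda(w)$ is therefore bounded, and it is definable. So $G_\lambda$ converges locally uniformly to a nonexpansive map $G$, and $\Psi_\lambda\to G^\kappa$. The set of accumulation points of $((\bar z-\bar f)(\lambda_0+mh))_m$ is compact and invariant under $G$, and its closed subset $\Omega$ is invariant under $G^\kappa$. By (P), $G^\kappa$ has a fixed point $b\in\Omega$. For this point, $\delta_b\to0$.

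Since $\mathcal M$ is finite, we can choose $a\in\Omega$ with $\delta_a$ of smallest order. Then $\delta_a\to0$, and Lemma~\ref{lem:descent} shows that $\delta_a$ is integrable. For small $\varepsilon$, let $c(\lambda)$ be a definable minimizer in $E(\lambda;a,\varepsilon)$. Then, for large $m$,
\[
|w_{m+1}-c(\lambda_{m+1})|\le|w_m-c(\lambda_m)|+O(\delta_a(\lambda_m))+|c(\lambda_{m+1})-c(\lambda_m)| .
\]
The last two terms are summable, so $|w_m-c(\lambda_m)|$ converges. Its limit is at most $\varepsilon$ because $a\in\Omega$. Hence $\limsup_m|w_m-a|\le2\varepsilon$, and $w_m\to a$.

(b) Put $C_i(\lambda):=\lim_mu(i,\lambda+m\kappa h)/M_i(\lambda+m\kappa h)$. This function has period $\kappa h$, and it lies between positive constants by Theorem~\ref{thm:order}. The finite values of $X$ lie in finitely many cosets of $h\mathbb Z$. Hence $(0,\kappa h]$ splits into finitely many intervals on each of which every function $u(i,\cdot+m\kappa h)$ is constant. Since $M_i(\lambda+s)/M_i(\lambda)\to e^{-\gamma_is}$ uniformly for bounded $s$, the convergence is uniform on $(0,\kappa h]$. This proves (b).
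\end{proof}

Taking $J=1$ and $r_1=1$ gives the following result on iterated maps.

\begin{corollary}\label{cor:PF}
Let $F:(0,\infty)^N\to(0,\infty)^N$ be semialgebraic, order-preserving and homogeneous of degree one. There are $\rho_i>0$, $\beta_{i,k}\in\R$ and an integer $\kappa\ge1$ such that, for every $x\in(0,\infty)^N$ and every $i$,
\[
\frac{F^m(x)_i}{\rho_i^{\,m}\prod_{k=1}^{N-1}L_k(m)^{\beta_{i,k}}}
\]
has a finite positive limit as $m\to\infty$ along each residue class modulo $\kappa$.
\end{corollary}

\begin{remark}
The existence of the rates $\rho_i$ is due to \citet{BGV2015}. When $F$ has a positive eigenvector, Corollary~\ref{cor:PF} reduces to (P). For incommensurable rewards, we prove only the two-sided bound of Theorem~\ref{thm:order} and leave the behavior of the ratio open.
\end{remark}

\section{Attainable Orders}

Call $\mathcal G$ \emph{turn-based} if, for each $i\in D^c$, at least one of $A(i)$ and $B(i)$ is a singleton.

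\begin{theorem}\label{thm:attain}
\begin{itemize}
\item[(a)] Let $\gamma>0$, $d\ge1$ and $\beta\in\R^d$. There is a finite game with a constant one-stage reward, $g^1\equiv0$, $g^2\equiv\infty$ and $p(D|\cdot,\cdot,\cdot)\ge1/2$, in which some state $i$ satisfies
\[
u(i,\lambda)\asymp e^{-\gamma\lambda}\prod_{k=1}^dL_k(\lambda)^{\beta_k}.
\]
\item[(b)] If $\mathcal G$ is turn-based, then for each $i\in S_+$ there is an integer $k_i\ge0$ such that $u(i,\lambda)\asymp\lambda^{k_i}e^{-\gamma_i\lambda}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The states will be exponent vectors. For $\alpha\in\R^d$ and $k$ with $\alpha_k\ne0$, let $\alpha^{(k)}$ be obtained by subtracting $\sgn\alpha_k$ from each of the first $k$ coordinates of $\alpha$. We call this \emph{move $k$}. Let $\mathcal E\subset\beta+\mathbb Z^d$ be the set of vectors reachable from $\beta$ by such moves.

We show that $\mathcal E$ is bounded, and hence finite, by downward induction on the coordinate. Set $\alpha_{d+1}:=0$, and suppose that $|\alpha_{k+1}|\le B$ on $\mathcal E$. The difference $\alpha_k-\alpha_{k+1}$ is changed only by move $k$, which subtracts $\sgn\alpha_k$ from it. If its absolute value exceeds $B$, it has the sign of $\alpha_k$. Therefore $|\alpha_k-\alpha_{k+1}|\le\max\{|\beta_k-\beta_{k+1}|,B+1\}$ on $\mathcal E$, which bounds $\alpha_k$.

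Let $D^c=\mathcal E$ and let $D$ be one further state. At $\alpha$, both players have the action set $\{0\}\cup\{k:\alpha_k<0\}$. For a small $s>0$, the transitions are as follows.
\begin{itemize}
\item If both choose $0$, the state stays at $\alpha$ with probability $s$, and moves to $\alpha^{(k)}$ with probability $s\alpha_k$ for each $k$ with $\alpha_k>0$.
\item If both choose $k\ge1$, the state moves to $\alpha^{(k)}$ with probability $s/|\alpha_k|$.
\item All remaining probability goes to $D$. In particular, the play ends if the actions differ.
\end{itemize}
Take $s$ so small that $D$ always receives probability at least $1/2$. Let the reward $r$ be given by $e^{-\gamma r}=s$.

The matrices in \eqref{eq:reduced} are diagonal with positive diagonal, and $S_+=\mathcal E$. The value of such a matrix is the reciprocal of the sum of the reciprocals of its diagonal entries. Put $P_\alpha:=\prod_kL_k^{\alpha_k}$. Then $P_{\alpha^{(k)}}=P_\alpha y_k$ if $\alpha_k>0$, and $P_{\alpha^{(k)}}=P_\alpha/y_k$ if $\alpha_k<0$. Insert $x_\alpha(\lambda):=e^{-\gamma\lambda}P_\alpha(\lambda/r)$ into the right side of \eqref{eq:reduced}. With $n=\lambda/r-1$, the result is
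\begin{align*}
&e^{-\gamma\lambda}P_\alpha(n)\Big[\Big(1+\sum_{\alpha_k>0}\alpha_ky_k(n)\Big)^{-1}+\sum_{\alpha_k<0}|\alpha_k|y_k(n)\Big]^{-1}\\
&\qquad=e^{-\gamma\lambda}P_\alpha(n)\Big(1+\sum_k\alpha_ky_k(n)+O(n^{-2})\Big)=x_\alpha(\lambda)\big(1+O(\lambda^{-2})\big),
\end{align*}
where the last step uses $P_\alpha'/P_\alpha=\sum_k\alpha_ky_k$. Theorem~\ref{thm:comp} gives $u(\beta,\lambda)\asymp x_\beta(\lambda)\asymp e^{-\gamma\lambda}P_\beta(\lambda)$.

(b) We use Laurent expansions, in the manner of \citet{MV1969} and \citet{Kohlberg1980}. Fix one of the rates $\gamma$, let $I:=\{i\in S_+:\gamma_i=\gamma\}$, and put $v_i(\lambda):=e^{\gamma\lambda}u(i,\lambda)$ for $i\in I$. By Theorem~\ref{thm:order}, $v_i=e^{o(\lambda)}$.

At $i\in I$, let $a$ denote the action of the player who moves. Delete the actions that reach, with positive probability, some $j\in S_+$ with $\gamma_j<\gamma$. By Theorem~\ref{thm:order}, player~1 has no such action, and player~2 does not use one for large $\lambda$. States with $\gamma_j>\gamma$ contribute exponentially small terms. Hence $\log v$ has exponentially small defect for the equation
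\begin{equation}\label{eq:turn}
x_i(\lambda)=\opt_a\sum_{j\in I}q^a_{ij}\,x_j(\lambda-r^a_i),\qquad r_i^a:=r(i,a),\quad q^a_{ij}:=e^{\gamma r^a_i}p(j|i,a),
\end{equation}
where $\opt$ is a maximum or a minimum according to the player. In particular, the right side is positive on positive arguments, so \eqref{eq:turn} satisfies Assumption~\ref{ass:F}. By Theorem~\ref{thm:comp}, it suffices to solve \eqref{eq:turn} for large $\lambda$ by eventually positive polynomials.

By Theorem~\ref{thm:comp} and Lemmas~\ref{lem:unique} and~\ref{lem:extend}, the list $(0)$ is admissible for \eqref{eq:turn}. Thus, for each $\varepsilon>0$, some positive vector $\zeta$ satisfies $\opt_a\sum_jq_{ij}^a\zeta_j\le e^\varepsilon\zeta_i$ for all $i$. Given $\sigma>0$, take $\varepsilon<\sigma r_1$. A large multiple of $\zeta$ is then a supersolution of
\[
\psi_i=1+\opt_a\sum_jq^a_{ij}e^{-\sigma r^a_i}\psi_j .
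\]
By monotone iteration, this system has a least positive solution $\psi(\sigma)$, which is definable. By (D1), one choice of actions is optimal for all small $\sigma$. For the corresponding matrix $Q(\sigma)$ we have $Q(\sigma)\psi=\psi-\one$, so its spectral radius is below $1$. Thus $\psi=(\mathrm{Id}-Q(\sigma))^{-1}\one$ extends meromorphically to a neighborhood of $\sigma=0$.

Every $\psi_i$ has a pole at $0$. Otherwise, let $I_0\ne\emptyset$ be the set of indices without a pole. At $i\in I_0$, every action of player~1, or the chosen action of player~2, has $q^a_{ij}=0$ for $j\notin I_0$ and satisfies $\sum_{j\in I_0}q_{ij}^a\psi_j(0)\le\psi_i(0)-1$. So $U(\lambda):=\max_{i\in I_0}v_i(\lambda)/\psi_i(0)$ satisfies $U(\lambda)\le c\max_lU(\lambda-r_l)$ for some $c<1$ and all large $\lambda$. Then $U$ decays exponentially, which contradicts $v_i=e^{o(\lambda)}$.

It follows that $\pi_i(\lambda):=\Res_{\sigma=0}e^{\sigma\lambda}\psi_i(\sigma)$ is a polynomial with positive leading coefficient. For each action,
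\[
\pi_i(\lambda)-\sum_jq^a_{ij}\pi_j(\lambda-r^a_i)=\Res_{\sigma=0}\,e^{\sigma\lambda}\Big[\psi_i(\sigma)-1-\sum_jq^a_{ij}e^{-\sigma r^a_i}\psi_j(\sigma)\Big].
\]
The right side either vanishes identically or has, for large $\lambda$, the sign that the bracket has for small $\sigma>0$. The bracket vanishes for the chosen action. It is nonnegative for all actions of player~1 and nonpositive for all actions of player~2. Hence $\pi$ solves \eqref{eq:turn} for large $\lambda$.
\end{proof}

\section{Two Examples}

In both examples, every one-stage reward equals $1$, $g^1\equiv0$ and $g^2\equiv\infty$. Thus $X$ is the lifetime of a system, and $D$ is its failure state.

\subsection*{Example 7.1 (A server under attack)}

A server is either healthy (state $1$) or degraded (state $2$). Let $s,a,b\in(0,1)$ with $s+a<1$. A healthy server stays healthy with probability $s$, degrades with probability $a$, and fails otherwise.

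In the degraded state, the operator (player~1) chooses between carrying on and repairing. At the same time, an attacker (player~2) blocks one of these two operations. A blocked operation causes failure. If it is not blocked, carrying on keeps the server in state $2$ with probability $s$, and repairing returns it to state $1$ with probability $b$. In all other cases the server fails. For $\lambda>0$,
\[
u(1,\lambda+1)=s\,u(1,\lambda)+a\,u(2,\lambda),\qquad\frac1{u(2,\lambda+1)}=\frac1{s\,u(2,\lambda)}+\frac1{b\,u(1,\lambda)} .
\]
Let $\beta:=ab/(ab+s^2)$ and $c:=s\beta/a$, so that $ac/s=\beta$ and $sc/b=1-\beta$. The pair $s^\lambda(\lambda^\beta,c\lambda^{\beta-1})$ satisfies both equations with relative error $O(\lambda^{-2})$. By Theorem~\ref{thm:comp},
\[
u(1,\lambda)\asymp s^\lambda\lambda^{ab/(ab+s^2)},\qquad u(2,\lambda)\asymp s^\lambda\lambda^{-s^2/(ab+s^2)} .
\]
For $s=b=1/2$ and $a=1/4$, the first order is $2^{-\lambda}\lambda^{1/3}$. Each of the two states can be reached from the other, and failure has uniformly positive probability at each stage. Even so, no estimate of the form $Ce^{-\gamma\lambda}$ holds.

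\subsection*{Example 7.2 (A double logarithm)}

Let $D^c=\{0,\dots,4\}$. State $0$ persists with probability $1/3$. Each state $i\in\{1,4\}$ persists with probability $1/3$ and moves to $i-1$ with probability $1/3$. Each state $i\in\{2,3\}$ is played like the degraded state above, with $s=b=1/3$ and with repair leading to $i-1$. All remaining probability goes to $D$.

The numbers $x_i(m):=3^mu(i,m+1)$ satisfy $x_i(0)=1$, $x_0(m)=1$, and
\[
x_i(m+1)=x_i(m)+x_{i-1}(m)\quad(i=1,4),\qquad\frac1{x_i(m+1)}=\frac1{x_i(m)}+\frac1{x_{i-1}(m)}\quad(i=2,3).
\]
Successive summation gives $x_1(m)=m+1$, $x_2(m)\sim1/\log m$ and $x_3(m)\sim1/(m\log m)$. One more summation yields
\[
u(4,m+1)\sim3^{-m}\log\log m .
\]

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[B\"auerle and Rieder(2017)]{BR2017}
B\"auerle, N., Rieder, U., 2017. Zero-sum risk-sensitive stochastic games. \emph{Stochastic Process. Appl.} 127, 622--642.

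\bibitem[Bewley and Kohlberg(1976)]{BK1976}
Bewley, T., Kohlberg, E., 1976. The asymptotic solution of a recursion equation occurring in stochastic games. \emph{Math. Oper. Res.} 1, 321--336.

\bibitem[Bolte et~al.(2015)]{BGV2015}
Bolte, J., Gaubert, S., Vigeral, G., 2015. Definable zero-sum stochastic games. \emph{Math. Oper. Res.} 40, 171--191.

\bibitem[Bondarenko(2009)]{Bondarenko2009}
Bondarenko, I., 2009. Dynamics of piecewise linear maps and sets of nonnegative matrices. \emph{Linear Algebra Appl.} 431, 495--510.

\bibitem[Chen et~al.(2025)]{CGGZ2025}
Chen, F., Guo, X.P., Guo, X., Zhang, J., 2025. Algorithms for zero-sum stochastic games with the risk-sensitive average criterion. arXiv:2505.04546.

\bibitem[van den Dries et~al.(1994)]{DMM1994}
van den Dries, L., Macintyre, A., Marker, D., 1994. The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} 140, 183--205.

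\bibitem[van den Dries and Miller(1996)]{DM1996}
van den Dries, L., Miller, C., 1996. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 497--540.

\bibitem[Feller(1971)]{Feller1971}
Feller, W., 1971. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

\bibitem[Gaubert and Gunawardena(2004)]{GG2004}
Gaubert, S., Gunawardena, J., 2004. The Perron--Frobenius theorem for homogeneous, monotone functions. \emph{Trans. Amer. Math. Soc.} 356, 4931--4950.

\bibitem[Huang et~al.(2017)]{HGP2017}
Huang, X., Guo, X.P., Peng, J., 2017. A probability criterion for zero-sum stochastic games. \emph{J. Dyn. Games} 4, 369--383.

\bibitem[Kobayashi(1975)]{Kobayashi1975}
Kobayashi, Y., 1975. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. \emph{J. Math. Soc. Japan} 27, 640--665.

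\bibitem[Kohlberg(1980)]{Kohlberg1980}
Kohlberg, E., 1980. Invariant half-lines of nonexpansive piecewise-linear transformations. \emph{Math. Oper. Res.} 5, 366--372.

\bibitem[Lemmens and Nussbaum(2012)]{LN2012}
Lemmens, B., Nussbaum, R., 2012. \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press.

\bibitem[Miller and Veinott(1969)]{MV1969}
Miller, B.L., Veinott, A.F., 1969. Discrete dynamic programming with a small interest rate. \emph{Ann. Math. Statist.} 40, 366--370.

\bibitem[Miller(1994)]{Miller1994}
Miller, C., 1994. Expansions of the real field with power functions. \emph{Ann. Pure Appl. Logic} 68, 79--94.

\bibitem[Nussbaum(1990)]{Nussbaum1990}
Nussbaum, R.D., 1990. Omega limit sets of nonexpansive maps: finiteness and cardinality estimates. \emph{Differential Integral Equations} 3, 523--540.

\bibitem[Sine(1990)]{Sine1990}
Sine, R., 1990. A nonlinear Perron--Frobenius theorem. \emph{Proc. Amer. Math. Soc.} 109, 331--336.

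\bibitem[Wen et~al.(2026)]{WGGZ2026}
Wen, X., Guo, X.P., Guo, X., Zheng, Z., 2026. Approximation and error bounds for zero-sum stopping games with probability criteria. arXiv:2611.20428.

\bibitem[Zijm(1984)]{Zijm1984}
Zijm, W.H.M., 1984. Generalized eigenvectors and sets of nonnegative matrices. \emph{Linear Algebra Appl.} 59, 91--113.

\end{thebibliography}
\end{document}
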